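# Exact Mean Conductance of a Random-Matrix Andreev Quantum Dot with a Tunnel Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian random-matrix model of a chaotic Andreev quantum dot in a magnetic field (class C) is solved for its mean differential conductance, at zero temperature and in the limit of many levels. The formula holds for any fixed number of channels, any tunnel probabilities, and any voltage fixed in units of the level spacing. For $M$ equivalent channels of transparency $T$ at zero bias it gives $[MT-1+T+(1-T)^{M+1}]\,2e^2/h$, so the weak-localization result of Altland and Zirnbauer has no power-law corrections. In that case the variance is also found in closed form. Unless the contact is ideal, the mean conductance has a strict global minimum at zero bias.

---

Transport through a chaotic cavity is usually computed as an expansion in the inverse number of open channels. Such an expansion cannot resolve individual levels, and it fails when a tunnel barrier makes their width comparable to their spacing. For normal systems, the exact $S$-matrix correlator of Verbaarschot, Weidenmüller and Zirnbauer [1] covers this regime. Here we solve the corresponding problem for the conductance of a dot in contact with a superconductor.

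Altland and Zirnbauer [2] introduced the ensemble, now called class C, that describes such a dot in a weak magnetic field. For $M$ channels of transparency $T$ they found the mean zero-bias conductance $MT-1+T+O(1/MT)$, in units of $2e^2/h$. They also found the limit $MT-1+e^{-MT}$ for $T\to0$ at fixed $MT$. Fluctuations and reflection eigenvalues were later treated for ideal contacts [3,4]. Béri [5] derived the zero-energy distribution of $S$ in the presence of a barrier, and evaluated the conductance statistics for $M=1$. Exact zero-energy results also exist for class D dots [6], and for a related junction model whose conductance was compared with its high-voltage limit [7]. To our knowledge, the class C conductance has not been obtained exactly for general $M$ and $T$, nor as a function of voltage.

We use the model of Ref. [2], allowing the channels to differ. Put $n=2N$. The Hamiltonian is an $n\times n$ Hermitian matrix with weight $\exp(-n\,{\rm Tr}\,\mathcal H^2/4)$, subject to

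$$\mathcal H=-\mathcal C\mathcal H^{\rm T}\mathcal C^{-1},\qquad \mathcal C=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

The mean level spacing near the band center is $\delta=\pi/n$. The isometry $\Pi:\mathbb C^{2M}\to\mathbb C^{n}$ selects the first $M$ particle (p) and the first $M$ hole (h) coordinates. Channel $j$ has coupling $\gamma_j>0$, and

$$r_j=\frac{1-\gamma_j}{1+\gamma_j},\qquad R_j=r_j^2,\qquad T_j=1-R_j .$$

Without an index these symbols denote diagonal matrices, acting alike on particles and holes. With $W=\Pi\sqrt\gamma$, the scattering matrix and the zero-temperature differential conductance at voltage $V$ are

$$S=1-2iW^\dagger(eV+iWW^\dagger-\mathcal H)^{-1}W,\qquad G=2\,{\rm Tr}\,(S^{\rm hp})^\dagger S^{\rm hp}.$$

We measure $G$ in units of $2e^2/h$ and put $\omega=2\pi eV/\delta$.

**Theorem.** *Fix $M\ge1$, $\gamma_1,\dots,\gamma_M>0$ and $\omega\in\mathbb R$, and let $N\to\infty$. Define*

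$$f_i(x)=\prod_{j\ne i}(1-T_jx),\qquad \kappa_i=\int_0^\infty\frac{T_i\,dt}{(1+T_it)^4f_i(-t)^2}.$$

*Then*

$$\langle G\rangle=\sum_{i=1}^MT_i-\sum_{i=1}^MT_iR_i\left[\int_0^1 f_i(x)\cos\omega x\,dx+\kappa_i\,\omega\int_0^1\!dx\int_0^x\!dx'\,f_i(x)f_i(x')\sin\omega(x-x')\right].\tag{1}$$

*If all $\gamma_j$ are equal and $\omega=0$, then*

$$\langle G\rangle=MT-R+R^{M+1},\tag{2}$$

$$\begin{aligned}{\rm var}\,G={}&\frac{M}{2M+1}+\frac{(M+1)(2M+1)}{(2M-1)(2M+3)}R^2-\frac{4(M+1)^2}{2M+3}TR^{M+1}\\&-\frac{4(M+1)}{(2M-1)(2M+1)(2M+3)}R^{2M+1}-R^{2M+2}.\end{aligned}\tag{3}$$

The proof starts from the closed dot, where $\mathcal H$ can be traded for a random element of ${\rm Sp}(2N)$. A complex symplectic transformation then moves the coupling to the lead from the holes to the particles. After that the channels can be averaged one at a time, and what remains is a ratio of spectral determinants.

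Below, ${\rm Re}$ of a matrix is its Hermitian part. The sign $\Rightarrow$ means convergence in law, jointly at finitely many values of the spectral parameter.

Consider first the closed dot. Put $\zeta=-i\omega$ and $K_N(\zeta)=i\Pi^\dagger(eV-\mathcal H)^{-1}\Pi$. The resolvent identity gives

$$S=2(1+\sqrt\gamma K\sqrt\gamma)^{-1}-1\tag{4}$$

with $K=K_N$. For ${\rm Re}\,\zeta\ge0$ we have ${\rm Re}\,K\ge0$, and hence $\|S\|\le1$.

Let $0<\omega_1<\omega_2<\dots$ be the determinantal process with kernel

$$\frac{\sin\frac12(\omega-\omega')}{\pi(\omega-\omega')}-\frac{\sin\frac12(\omega+\omega')}{\pi(\omega+\omega')},\tag{5}$$

which is the hard-wall Fermi gas of Ref. [2]. Let $\xi_k\in\mathbb C^{2M}$ be standard complex Gaussian vectors, independent of each other and of the levels. With $\tilde\xi_k=\mathcal C\xi_k^*$, define

$$K(\zeta)=\sum_{k\ge1}\left(\frac{2\xi_k\xi_k^\dagger}{\zeta+i\omega_k}+\frac{2\tilde\xi_k\tilde\xi_k^\dagger}{\zeta-i\omega_k}\right).\tag{6}$$

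We need three approximations to $K$. Let $U$ be Haar distributed on the compact group ${\rm Sp}(2N)$. Let $a=(a_1,\dots,a_M)$ consist of independent uniform unit vectors in $\mathbb C^n$, independent of $U$. We also allow $(a_1,a_2)$ to be replaced by a uniform orthonormal pair. With $z=e^{-\zeta/n}$,

$$K_N\Rightarrow K,\qquad \Pi^\dagger\frac{1+zU}{1-zU}\Pi\Rightarrow K,\qquad a^\dagger\frac{1+zU}{1-zU}a\Rightarrow K^{\rm pp}.\tag{7}$$

The first statement holds for ${\rm Re}\,\zeta\ge0$, and the other two for $\zeta>0$. Scalar limits of this kind are studied in Ref. [8].

To prove (7), scale the eigenvalues of $\mathcal H$ by $2n$ and the eigenphases of $U$ by $n$. In both ensembles the positive levels are determinantal, with kernels converging locally uniformly to (5) [9]. Before scaling, the kernels are $2\sum_{k=0}^{N-1}\varphi_{2k+1}(E)\varphi_{2k+1}(E')$ and $\frac2\pi\sum_{k=1}^N\sin k\theta\sin k\theta'$. Here $\varphi_k$ are the Hermite functions for the weight $e^{-nE^2/2}$.

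Both scaled densities are bounded, uniformly in $n$ and in position. For the second kernel this is immediate. For the first, Mehler's formula gives $\sum_{k<n}\varphi_k^2\le e\sum_k e^{-k/n}\varphi_k^2\le Cn$. Consequently

$$\Big\langle\sum_{\omega_k>L}\omega_k^{-2}\Big\rangle\le C/L.\tag{8}$$

The eigenvectors $\psi_k,\mathcal C\psi_k^*$ form a Haar symplectic basis independent of the levels. Any finitely many of the vectors $\sqrt n\,\Pi^\dagger\psi_k$ converge in law to the $\xi_k$. Likewise, $\sqrt n\,a^\dagger\psi_k$ and $\sqrt n\,a^\dagger\mathcal C\psi_k^*$ become independent standard Gaussian vectors, as are the particle parts of $\xi_k$ and $\tilde\xi_k$. All these vectors have bounded fourth moments.

Each left side in (7) thus has the form (6), with coefficients $w(\pm\omega_k)$, where

$$w(\omega)=\frac{2}{\zeta+i\omega}\qquad\text{or}\qquad w(\omega)=\frac1n\coth\frac{\zeta+i\omega}{2n}.$$

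The part with $\omega_k\le L$ converges in law to the corresponding part of (6).

For $\omega_k>L$ with $L$ large, split $w$ into even and odd parts. They are $O(\omega_k^{-2})$ and $O(\omega_k^{-1})$, uniformly in $n$; in the circular case this uses $\omega_k\le\pi n$. By (8), the even contribution has mean norm $O(1/L)$. Replacing a single $\psi_k$ by $\mathcal C\psi_k^*$ preserves the joint law and reverses the sign of the $k$th odd term. The odd terms are therefore uncorrelated, and their sum has mean square $O(1/L)$. Letting $L\to\infty$ proves (7).

Given the levels, $K(0)$ is a sum of independent centered terms with summable variances, and the series for $K(\zeta)-K(0)$ converges absolutely. So $K$ is almost surely meromorphic, and almost surely regular at any given point. From now on $S(\zeta)$ denotes (4) with this limiting $K$. Since $\|S\|\le1$, the moments at finite $N$ converge to those of $S$. These moments are holomorphic for ${\rm Re}\,\zeta>0$ and continuous up to the imaginary axis.

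We now open the dot and ask which moments determine the conductance. For real $\omega$, unitarity gives

$$G=M-\sum_{i,j}\left(|S^{\rm pp}_{ji}|^2-|S^{\rm hp}_{ji}|^2\right).\tag{9}$$

By (4) and (6), the law of $S$ is invariant under conjugation by an ${\rm SU}(2)$ rotation of the particle-hole space of any one channel. Rotating channel $j$ shows that the terms with $j\ne i$ have mean zero.

For $j=i$, write the $2\times2$ block as $b_0+\vec b\cdot\vec\sigma$. Invariance makes $\langle b_\mu b_\nu^*\rangle$ diagonal, with three equal vector entries. Hence $|S_{ii}^{\rm pp}|^2-|S_{ii}^{\rm hp}|^2$ and $S^{\rm pp}_{ii}(S^{\rm hh}_{ii})^*$ have the same mean, namely $\langle|b_0|^2-|b_3|^2\rangle$. Finally, (6) implies $S(\zeta^*)=\mathcal CS(\zeta)^*\mathcal C^{-1}$. Therefore

$$\langle G\rangle=\sum_i\big[1-\Phi_i(-i\omega,i\omega)\big],\qquad\Phi_i(\zeta_1,\zeta_2)=\big\langle S^{\rm pp}_{ii}(\zeta_1)S^{\rm pp}_{ii}(\zeta_2)\big\rangle.\tag{10}$$

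No complex conjugate appears in $\Phi_i$, and this allows us to remove the holes altogether. Put

$$u=(K-1)/2,\qquad Y=(1+u^{\rm pp}T)^{-1}.$$

We claim that *any product of principal minors of $S^{\rm pp}$, taken at positive values of $\zeta$, keeps its mean under the substitution*

$$S^{\rm pp}\longrightarrow Yr.\tag{11}$$

By continuity we may assume that all $r_j\neq0$. The minors of $Y$ are bounded, because $Y$ is diagonally similar to $(1+\sqrt Tu^{\rm pp}\sqrt T)^{-1}$ and ${\rm Re}\,u\ge-\frac12$. By (7), it is then enough to prove the claim at finite $n$, with $u=\Pi^\dagger zU(1-zU)^{-1}\Pi$.

For a diagonal $2M\times2M$ matrix $\rho$ with entries in $(-1,1]$, let

$$B_\rho=1-\Pi(1-\rho)\Pi^\dagger,\qquad F_\rho=\Pi^\dagger(1-zUB_\rho)^{-1}\Pi .$$

The resolvent identity reads $F_\rho=1+u-u(1-\rho)F_\rho$, so that

$$1-F_\rho(1-\rho)=[1+u(1-\rho)]^{-1}\rho.\tag{12}$$

By (4), $S$ is diagonally similar to $\hat S=[1+u(1-r)]^{-1}(1+r)-1$, so the two have the same principal minors. Applying (12) to $\rho=(r,r)$ and to $\rho=(R,1)$, in particle-hole notation, gives

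$$\big(1-F^{\rm pp}_{(r,r)}T\big)r^{-1}=\hat S^{\rm pp},\qquad\big(1-F^{\rm pp}_{(R,1)}T\big)r^{-1}=Yr.$$

It remains to compare the moments of the two matrices $F$. Let $d$ be an invertible diagonal $N\times N$ matrix. The mean of a polynomial in the entries of $U\,{\rm diag}(d,d^{-1})$ is a Laurent polynomial in $d$. Haar invariance makes it constant on $|d_j|=1$, so it is constant everywhere. The choice $d=(r_1,\dots,r_M,1,\dots,1)$ turns $UB_{(r,r)}$ into $UB_{(R,1)}$. Both are contractions, so the power series for $F_\rho$ converge uniformly for $|z|<1$ fixed. Comparing them term by term proves (11).

Only $K^{\rm pp}$ enters $Y$, so we may switch to the third approximation in (7). Let $I$ be the set of channels in the minor, and $J$ its complement. We need only $I=\{i\}$, or $I=\{1,2\}$ with $T_1=T_2$ and $(a_1,a_2)$ orthonormal. Write $T_I=1-R_I$ for the transparency of the channels in $I$, and define

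$$Q=U\prod_{j\in J}(1-T_ja_ja_j^\dagger),\qquad X=\frac{1-R_IzQ}{1-zQ}=1+T_I\frac{zQ}{1-zQ}.$$

Since $\|Q\|\le1$, we have ${\rm Re}\,X\ge\frac12$. Moreover,

$$(a_I^\dagger Xa_I)^{-1}\Rightarrow Y_{II}.\tag{13}$$

Indeed, $a^\dagger a\to1$ in probability, so the product in $Q$ equals $1-a_J\tilde Ta_J^\dagger$ with $\tilde T\to T_J$. With $v=a^\dagger zU(1-zU)^{-1}a\Rightarrow u^{\rm pp}$, the resolvent identity gives

$$a_I^\dagger Xa_I=1+T_I\big[v_{II}-v_{IJ}\tilde T(1+v_{JJ}\tilde T)^{-1}(v_{JI}+a_J^\dagger a_I)\big].$$

The limit is the Schur complement of the $JJ$ block in $1+u^{\rm pp}T$, which proves (13). The left side of (13) has norm at most 2, so its moments converge too.

The average over $a_I$ will produce ratios of determinants of $Q$, and we compute these next. Suppose that $z_\alpha,y_\alpha$ ($\alpha=1,2$) are real, with $n(1-z_\alpha)\to\zeta_\alpha>0$ and $n(1-y_\alpha)\to\eta_\alpha>0$. Put

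$$f(x)=\prod_{j\in J}(1-T_jx),\qquad P(\zeta)=(\eta_1-\zeta)(\eta_2-\zeta),$$

$$D(\zeta_1,\zeta_2)=\int_0^1\!dx\int_0^x\!dx'\,f(x)f(x')\,\frac{e^{-\zeta_1x-\zeta_2x'}-e^{-\zeta_2x-\zeta_1x'}}{\zeta_2-\zeta_1}.$$

Difference quotients are understood by continuity when $\zeta_1=\zeta_2$. We show that

$$\begin{aligned}Z:={}&\lim_{n\to\infty}\left\langle\frac{\det(1-z_1Q)\det(1-z_2Q)}{\det(1-y_1Q)\det(1-y_2Q)}\right\rangle\\={}&1+\frac12\int_0^1f(x)\frac{P(\zeta_1)e^{-\zeta_1x}-P(\zeta_2)e^{-\zeta_2x}}{\zeta_2-\zeta_1}\,dx\\&+\frac14P(\zeta_1)P(\zeta_2)D(\zeta_1,\zeta_2)\int_0^\infty\frac{e^{-(\eta_1+\eta_2)t}}{f(-t)^2}\,dt .\end{aligned}\tag{14}$$

For $Q=U$ such averages are known [10]. We use the Schur expansion, as Bump and Gamburd did there and as Ref. [11] does for products of determinants of truncated matrices. Three published facts are needed.

(i) By the Cauchy identity, the ratio in (14) equals $\sum_\lambda s_\lambda(y/z)s_\lambda(Q)$. Here $s_\lambda(y/z)$ is the Schur function whose complete symmetric functions are generated by $\prod_\alpha(1-z_\alpha\tau)/(1-y_\alpha\tau)$. It vanishes unless $\lambda_3\le2$. If $\lambda_2\ge2\ge\lambda_3$, it equals

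$$\prod_{\alpha,\beta}(y_\alpha-z_\beta)\;s_{(\lambda_1-2,\lambda_2-2)}(y)\;s_{(\lambda_1'-2,\lambda_2'-2)}(-z),$$

where $\lambda'$ lists the column lengths [12,13].

(ii) For $\lambda$ with at most $n$ rows, $\langle s_\lambda(U)\rangle$ is 1 if all columns have even length, and 0 otherwise [13].

(iii) Suppose that $\lambda_j/n\to\alpha_j$, $\lambda_j'/n\to\beta_j$ and $|\lambda|/n\to\sum_j(\alpha_j+\beta_j)<\infty$. The Vershik–Kerov theorem [14] states that

$$\frac{s_\lambda(1-T,1^{n-1})}{s_\lambda(1^n)}\longrightarrow\prod_j\frac{1-\beta_jT}{1+\alpha_jT}\tag{15}$$

uniformly on $|1-T|=1$. The maximum principle extends this to $|1-T|\le1$.

Grouped by $|\lambda|$, the series in (i) converges uniformly for $\|Q\|\le1$, so we may average term by term. Each factor $1-T_ja_ja_j^\dagger$ has a law invariant under unitary conjugation. By Schur's lemma, its mean in the representation $\lambda$ is the scalar on the left of (15), with $T=T_j$. These scalars lie in $[0,1]$, and $\langle s_\lambda(Q)\rangle$ is their product times $\langle s_\lambda(U)\rangle$. By (i) and (ii), only three kinds of partition survive. The empty one contributes 1.

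The second kind is a single column of even length $k\le n$. Then $s_\lambda(y/z)$ is the coefficient of $\tau^k$ in $\prod_\alpha(1-y_\alpha\tau)/(1-z_\alpha\tau)$. This is the difference quotient of $z^{k-1}(z-y_1)(z-y_2)$ at $z_1,z_2$. Multiplied by $n$, it is uniformly bounded and tends to the difference quotient in (14) as $k/n\to x$. By (15), $\langle s_\lambda(Q)\rangle\to f(x)$. The sum over even $k$ becomes $\frac n2\int dx$ and gives the second term of (14).

The third kind has $\lambda'=(k,l,2^{m-2})$, with $k,l$ even, $n\ge k\ge l\ge2$ and $m\ge2$. Here

$$s_\lambda(y/z)=\prod_{\alpha,\beta}(y_\alpha-z_\beta)\,(y_1y_2)^{m-2}\,\frac{z_1^{k-1}z_2^{l-2}-z_2^{k-1}z_1^{l-2}}{z_1-z_2}=O(n^{-3}e^{-cm/n})$$

for some $c>0$. As $(k,l,m)/n\to(x,x',t)$, Eq. (15) gives $\langle s_\lambda(Q)\rangle\to f(x)f(x')/f(-t)^2$. The sum becomes $\frac{n^3}4\int dx\,dx'\,dt$, and dominated convergence gives the last term. This proves (14).

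With (14) available, the mean conductance follows from one Gaussian integral. This way of reducing scattering statistics to spectral determinants is familiar from normal systems [15]. Take $I=\{i\}$, so that $f=f_i$. Let $\zeta_1\ne\zeta_2$ be positive, and let $X_\alpha$ be $X$ at $z_\alpha=e^{-\zeta_\alpha/n}$.

Write $a_i=\chi/|\chi|$ with $\chi$ standard complex Gaussian. The length $|\chi|$ is independent of $a_i$, and $\langle|\chi|^{-4}\rangle=[(n-1)(n-2)]^{-1}$. Representing each $1/\chi^\dagger X_\alpha\chi$ as a Laplace integral, we get

$$\left\langle\frac1{a_i^\dagger X_1a_i\;a_i^\dagger X_2a_i}\right\rangle=\frac{(n-1)(n-2)}{n^2}\int_0^\infty\!\!\int_0^\infty\left\langle\det\Big(1+\frac{s_1X_1+s_2X_2}n\Big)^{-1}\right\rangle ds_1ds_2 .\tag{16}$$

Because ${\rm Re}\,X_\alpha\ge\frac12$, the integrand is bounded in modulus by $[1+(s_1+s_2)/2n]^{-n}$. This bound decreases with $n$ and is integrable for $n>2$, so the limit may be taken inside.

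Now factor

$$1+\frac{s_1X_1+s_2X_2}n=\Big(1+\frac{s_1+s_2}n\Big)\frac{(1-y_1Q)(1-y_2Q)}{(1-z_1Q)(1-z_2Q)},$$

where $y_1,y_2$ are the solutions of $n+s_1+s_2+T_i\sum_\alpha s_\alpha z_\alpha/(y-z_\alpha)=0$. They are real, since one lies between $z_1$ and $z_2$. The numbers $n(1-y_\alpha)$ tend to the zeros $\eta_\alpha$ of

$$P(\zeta)=(\zeta_1-\zeta)(\zeta_2-\zeta)+T_is_1(\zeta_2-\zeta)+T_is_2(\zeta_1-\zeta).$$

These zeros have positive sum and product, so (14) applies, with

$$P(\zeta_1)=T_is_1(\zeta_2-\zeta_1),\quad P(\zeta_2)=T_is_2(\zeta_1-\zeta_2),\quad\eta_1+\eta_2=\zeta_1+\zeta_2+T_i(s_1+s_2).$$

The integrand of (16) tends to $e^{-s_1-s_2}Z$, and the integrals over $s_1,s_2$ are elementary. Using (11) and (13), we obtain the two-energy correlator

$$\frac{}{}\Phi_i(\zeta_1,\zeta_2)=R_i\left[1+\frac{T_i}2\int_0^1f_i(x)\big(e^{-\zeta_1x}+e^{-\zeta_2x}\big)dx-\frac{T_i^2}4(\zeta_1-\zeta_2)^2D(\zeta_1,\zeta_2)\int_0^\infty\frac{e^{-(\zeta_1+\zeta_2)t}\,dt}{(1+T_it)^4f_i(-t)^2}\right].\tag{17}$$

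Both sides are holomorphic for ${\rm Re}\,\zeta_\alpha>0$ and continuous up to the boundary. Hence (17) holds at $\zeta_1=-\zeta_2=-i\omega$, and inserting it into (10) proves (1). Equation (2) is a special case.

We turn to the fluctuations, for equal couplings and $\omega=0$. Now $S\in{\rm Sp}(2M)$, and its law is invariant under conjugation by this whole group. Its mean in the irreducible representation $[\lambda]$ is therefore a scalar $c_\lambda$. Evaluating on highest-weight vectors gives

$$c_4=\big\langle(S^{\rm pp}_{11})^4\big\rangle,\qquad c_{22}=\big\langle(S^{\rm pp}_{11}S^{\rm pp}_{22}-S^{\rm pp}_{12}S^{\rm pp}_{21})^2\big\rangle .$$

Let ${\rm p}_j,{\rm h}_j$ be the channel basis vectors, and put $\phi=(2M)^{-1/2}\sum_j({\rm p}_j\otimes{\rm h}_j+{\rm h}_j\otimes{\rm p}_j)$. By (9) and $S=\mathcal CS^*\mathcal C^{-1}$,

$$M-G=M\,\phi^\dagger(S\otimes S)\phi .$$

The unit vector $\phi$ lies in $[2]$, whose symmetric square is $[4]\oplus[2,2]\oplus[1,1]\oplus[0]$. The middle two summands are absent for $M=1$.

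We need the squared norms of the components of $\phi\otimes\phi$. It has no component in $[1,1]=\Lambda^2\mathbb C^{2M}\ominus\mathbb C$, because $\phi$ is ${\rm U}(M)$-invariant and that space has no nonzero invariant vector. By Schur orthogonality, its weight in $[0]$ is $1/\dim[2]=1/[M(2M+1)]$. Symmetrizing over the three pairings of four indices gives the weight $\frac13(1+\frac1M)$ in $[4]$. The remainder lies in $[2,2]$. Thus

$$\frac{\langle(M-G)^2\rangle}{M^2}=\frac1{M(2M+1)}+\frac{M+1}{3M}\,c_4+\frac{4(M^2-1)}{3M(2M+1)}\,c_{22}.\tag{18}$$

Both coefficients follow from (11), (13) and (14). We compute them at $\zeta>0$ and then let $\zeta\to0$. For $c_4$ we use $b^{-4}=\frac16\int_0^\infty\sigma^3e^{-\sigma b}d\sigma$, valid for ${\rm Re}\,b>0$. For $c_{22}$ we use

$$(\det b)^{-2}=\pi^{-4}\int_{\mathbb C^{2\times2}}e^{-{\rm Tr}\,\Lambda^\dagger b\Lambda}\,d\Lambda,\qquad b=\chi^\dagger X\chi,$$

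with $\chi$ a standard complex Gaussian $n\times2$ matrix. The eigenvalues of $\Lambda\Lambda^\dagger$ carry the measure $\frac12(\sigma_1-\sigma_2)^2d\sigma_1d\sigma_2$. The Gram matrix $\chi^\dagger\chi$ is independent of the orthonormalized pair $a_I$. The radial factors $\langle|\chi|^{-4\cdot2}\rangle$ for the vector and $\langle\det(\chi^\dagger\chi)^{-2}\rangle$ for the matrix are both asymptotic to $n^{-4}$.

Put $\sigma=s/n$, and note that

$$1+\frac{sX}n=\Big(1+\frac sn\Big)\frac{1-yQ}{1-zQ},\qquad n(1-y)\to\zeta+Ts .$$

The domination used in (16) applies again and gives

$$c_4=R^2\int_0^\infty\frac{s^3}6e^{-s}Z_1(s,0)\,ds,\qquad c_{22}=R^2\int_0^\infty\!\!\int_0^\infty\frac{(s_1-s_2)^2}2e^{-s_1-s_2}Z_2(s_1,s_2)\,ds_1ds_2 .$$

Here $Z_q$ is the limit of (14) for $\zeta_1=\zeta_2\to0$, with $f(x)=(1-Tx)^{M-q}$:

$$Z_q=1+\frac12\int_0^1f(x)\big[T(s_1+s_2)+T^2s_1s_2x\big]dx+\frac{T^4s_1^2s_2^2}4D(0,0)\int_0^\infty\frac{e^{-T(s_1+s_2)t}}{f(-t)^2}dt .$$

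Under the weight in $c_{22}$, the functions $s_1+s_2$, $s_1s_2$ and $s_1^2s_2^2e^{-T(s_1+s_2)t}$ have means $4$, $2$ and $12(1+Tt)^{-8}$. Also $D(0,0)=\iint_{x'<x}(x-x')f(x)f(x')$. The remaining integrals give

$$c_4=R^2\left[1+\frac{2(1-R^M)}M\right],$$

and, for $M\ge2$,

$$c_{22}=R^2\left[1+\frac{3(1-R^{M-1})}{M-1}-\frac{1-R^M}M+\frac3{M(M-1)(2M+3)}\left(\frac{1-R^{2M-1}}{2M-1}-TR^{M-1}\right)\right].$$

Insert these into (18), and subtract $\langle M-G\rangle^2=R^2(M+1-R^M)^2$ from $\langle(M-G)^2\rangle$. The result is (3), which completes the proof of the theorem.

What does (1) say about the shape of the zero-bias anomaly? Let $A_i(x)=\int_0^{1-x}f_i(x+x')f_i(x')\,dx'$. Integration by parts turns $\omega$ times the double integral in (1) into $\int_0^1(1-\cos\omega x)\,[-A_i'(x)]\,dx$. Since $f_i$ is nonnegative and nonincreasing on $[0,1]$,

$$0\le-A_i'(x)=f_i(x)+\int_0^{1-x}f_i(x+x')f_i'(x')\,dx'\le f_i(x).$$

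Together with $0<\kappa_i\le\frac13$, this gives

$$\tfrac23\Delta(\omega)\le\langle G(\omega)\rangle-\langle G(0)\rangle\le\Delta(\omega),\qquad\Delta(\omega)=\sum_iT_iR_i\int_0^1f_i(x)(1-\cos\omega x)\,dx .$$

Zero bias is therefore the strict global minimum whenever some $T_i<1$. Only Fourier components with $|x|\le1$ occur, that is, times up to the Heisenberg time $2\pi\hbar/\delta$.

The formulas can be compared with earlier results in several limits. Take equal couplings, for which $\kappa_i=1/(2M+1)$. Equation (2) identifies the remainder in the weak-localization formula of Ref. [2] as exactly $(1-T)^{M+1}$. For $T\to0$ at fixed $\Gamma=MT$ it gives their $\Gamma-1+e^{-\Gamma}$, and (3) supplies the accompanying variance $1-2\Gamma e^{-\Gamma}-e^{-2\Gamma}$.

For $M=1$, Eqs. (2) and (3) reproduce Béri's moments $\langle G\rangle=T^2$ and $\langle G^2\rangle=\frac43T^3$ [5]. Equation (1) extends the first of these to

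$$\langle G\rangle=T^2+\tfrac23T(1-T)\Big(1-\frac{\sin\omega}\omega\Big).$$

For a high barrier at fixed $M$, Eq. (1) gives

$$\lim_{T\to0}\frac{\langle G\rangle}{MT}=\frac{2M}{2M+1}\Big(1-\frac{\sin\omega}\omega\Big).$$

The last factor is the density of states of the closed dot [2], in units of $1/\delta$.

To summarize, the density of states, the weak-localization correction and the weak-coupling crossover of the class C dot are all limits of the single formula (1). It holds in the Gaussian model with $N\to\infty$ taken first, for every fixed channel number, barrier and scaled voltage. The variance has been obtained only for equal couplings at zero bias, where the full ${\rm Sp}(2M)$ invariance is available.

---

[1] J. J. M. Verbaarschot, H. A. Weidenmüller and M. R. Zirnbauer, Phys. Rep. **129**, 367 (1985).

[2] A. Altland and M. R. Zirnbauer, Phys. Rev. Lett. **76**, 3420 (1996).

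[3] A. Altland and M. R. Zirnbauer, Phys. Rev. B **55**, 1142 (1997).

[4] C. W. J. Beenakker, J. P. Dahlhaus, M. Wimmer and A. R. Akhmerov, arXiv:1012.0932, and references therein.

[5] B. Béri, arXiv:0902.2164. The conductance unit there is $4e^2/h$.

[6] M. Marciani, H. Schomerus and C. W. J. Beenakker, arXiv:1506.05995.

[7] D. I. Pikulin, J. P. Dahlhaus, M. Wimmer, H. Schomerus and C. W. J. Beenakker, arXiv:1206.6687.

[8] M. Aizenman and S. Warzel, Probab. Theory Relat. Fields **163**, 61 (2015).

[9] P. J. Forrester, *Log-Gases and Random Matrices* (Princeton, 2010). The Gaussian kernel used here is the $n$-level GUE kernel at $(E,E')$ minus its value at $(E,-E')$.

[10] D. Bump and A. Gamburd, arXiv:math-ph/0502043; A. Huckleberry, A. Püttmann and M. R. Zirnbauer, arXiv:0709.1215. See these papers for the earlier work of Conrey, Farmer and Zirnbauer, and of Conrey, Forrester and Snaith.

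[11] A. Serebryakov and N. Simm, arXiv:2310.20686.

[12] A. Berele and A. Regev, Adv. Math. **64**, 118 (1987).

[13] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. (Oxford, 1995), Secs. I.3–I.4 and VII.6.

[14] A. M. Vershik and S. V. Kerov, Soviet Math. Dokl. **26**, 570 (1982). A full proof is given by A. Okounkov and G. Olshanski, Int. Math. Res. Not. **1998**, 641.

[15] Y. V. Fyodorov and H.-J. Sommers, J. Math. Phys. **38**, 1918 (1997); Y. V. Fyodorov and A. Nock, J. Stat. Phys. **159**, 731 (2015). For scattering models built from finite-rank contractions of random unitary matrices, see Y. V. Fyodorov and H.-J. Sommers, JETP Lett. **72**, 422 (2000).
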